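# Bootstrap Likelihood Ratio Tests in Analytic Models: Generic Splitting and Uniform Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parametric bootstrap of the likelihood ratio statistic in all i.i.d. models with compact subanalytic parameter sets and positive analytic densities whose likelihood ratios have, locally, moments of every order. Neither identification nor an expansion of the likelihood is assumed. Every such problem has a nowhere dense subanalytic set $\mathcal S$ of null distributions, and an exponent $\kappa\ge1$, with the following property. At every sample size $n$ and every null distribution, the expected maximal error of the bootstrap distribution function on $[a,\infty)$, $a>0$, is at most $C_{a,\varepsilon}(n^{1/2}\rho^\kappa)^{-1+\varepsilon}$, where $\rho$ is the distance to $\mathcal S$, capped at one. For quasiconvex nulls, $\kappa=1$. At a fixed null distribution outside $\mathcal S$ that is a limit of alternatives, a bootstrap test of nominal level below one half has level error $O(n^{-1/2+\varepsilon})$. Critical values from the limit distribution can instead give errors that decay more slowly than any prescribed power of $n$. For the number of components of a univariate normal location or Poisson mixture on a compact interval, we determine such a set explicitly, with $\kappa=1$.

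## 1 Introduction

When a null hypothesis leaves parameters unidentified, critical values for the likelihood ratio (LR) statistic are usually simulated from the restricted maximum likelihood fit, as McLachlan (1987) proposed for mixtures. Tuvaandorj (2026) explains geometrically when this works. Following Redner (1981), he identifies observationally equivalent parameters and treats the hypothesis as a set of distributions. He proves that the bootstrap is consistent at a regular null distribution if the likelihood has an expansion in which the alternative *splits*, meaning that its local directions are invariant under translation by the tangent space of the null.

This criterion raises three questions. How often does it hold? How close can the true distribution be to a point where it fails? And is the bootstrap any more accurate than the limit distribution it reproduces? We answer them for the analytic models of Assumption 1. These include latent class and factor models, instrumental-variables (IV) regression, smooth neural networks and many finite mixtures, all with compact parameter sets.

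First, splitting is generic. It holds, in a quantitative form, outside a closed, nowhere dense, subanalytic subset $\mathcal S$ of the null (Theorem 2.2). Off $\mathcal S$, a linear null tangent space and a split alternative are consequences of analyticity (Corollary 2.3).

Second, the error of the bootstrap is controlled by the distance $\rho(Q)$ from the true distribution $Q$ to $\mathcal S$. On any half-line bounded away from zero, the bootstrap distribution function has expected maximal error at most
$$C\,\{n^{1/2}\rho(Q)^\kappa\}^{-1+\varepsilon},$$
with one constant for all $n$ and $Q$ (Theorem 3.2). The exponent $\kappa$ is one if nearby null distributions can be joined by short null paths. The approximation can then fail only within distance $O(n^{-1/2})$ of $\mathcal S$. The quantity $n\rho(Q)^2$ thus plays the part of the IV concentration parameter in a general model.

Third, the bootstrap can improve on the limit distribution by a power of $n$. At a fixed $Q\notin\mathcal S$ in the closure of the alternative, a bootstrap test of level $\alpha<1/2$ has level error $O(n^{-1/2+\varepsilon})$, however singular the full model is there (Theorem 3.3). No rate of this generality holds for asymptotic critical values (Proposition 3.4).

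The general construction of $\mathcal S$ is not explicit. For $k$ against $K>k$ components of a normal location or Poisson mixture on a compact interval, one can take $\kappa=1$ and let $\mathcal S$ consist of the null mixtures with fewer than $k$ atoms or with an atom at an end point (Theorem 4.1).

The error bounds are proved without passing to a limit. We embed the quotient in a Euclidean space so that differences *of differences* of densities keep their size. A stratification theorem then moves the whole local model from one null distribution to another with small relative error. Relative errors are unchanged by rescaling, so the comparison holds at every sample size.

**Related literature.** Limits of LR statistics under loss of identification are derived by Liu and Shao (2003), Drton (2009) and, recently, Ekvall et al. (2026) and Concordet (2026). Watanabe (2009) develops likelihood asymptotics for analytic models at a fixed distribution. We borrow from that theory the use of finitely generated ideals to replace a divergence by finitely many analytic functions. Mitchell, Allman and Rhodes (2019) retain the rescaled model, rather than its tangent cone, near singularities, as we do.

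Gu, Koenker and Volgushev (2018) and Kasahara and Shimotsu (2019) prove bootstrap consistency in particular mixture problems, and Drton and Williams (2011) study its failure at singular points. That bootstrap failure is confined to small sets goes back to Putter and van Zwet (1996) and Beran (1997). There, smallness means first category or measure zero, and no error bound near the set is given. The regime $n^{1/2}\rho\to\infty$ is an analogue of the semi-strong identification of Andrews and Cheng (2012). We know of no earlier error bound for the bootstrap LR test in a general class of unidentified models.

Section 2 describes the models and their geometry, and Section 3 gives the error bounds. Section 4 treats mixtures, and Section 5 the neighborhood of $\mathcal S$. Proofs are in the Appendix.

**Notation.** Distributions $P,Q$ have densities $p,q$, and $d(P,Q)=\|p-q\|_1$. The letter $Q$ usually denotes a null distribution. Under $Q$, $\mathbb G_nf=n^{-1/2}\sum_i(f(X_i)-\mathrm E_Qf)$. An unsubscripted norm is Euclidean or $L^2$, and $\rightsquigarrow$ is convergence in distribution. The positive constants $c,C$ may change from line to line. They may depend on the model and on fixed numbers such as $a,\alpha,\varepsilon$, but not on $n$ or on the distributions compared. We write $x\asymp y$ if $cx\le y\le Cx$.

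## 2 Analytic models and their quotient

Let $X_1,\dots,X_n$ be i.i.d. on a Borel subset of a Euclidean space. The model $\mathcal P=\{P_\theta:\theta\in\Theta\}$ has densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. The null is $\mathcal P_0=\{P_\theta:\theta\in\Theta_0\}$. With $L_n(P)=\sum_i\log p(X_i)$,
$$\mathrm{LR}_n=2\Big[\sup_{\mathcal P}L_n-\sup_{\mathcal P_0}L_n\Big].$$

A bounded set is *subanalytic* if it is a projection of a bounded set described, near each point of the ambient space, by finitely many analytic equations and inequalities. Every bounded semialgebraic set is an example. A subset of $\mathcal P$ is called subanalytic if its preimage in $\Theta$ is.

**Assumption 1** (Analytic model). *The sets $\Theta_0\subset\Theta\subset\mathbb R^{d_\theta}$ are nonempty, compact and subanalytic, and $p_\theta>0$ for $\theta\in\Theta$. The maps $\theta\mapsto p_\theta(x)$ extend holomorphically, and measurably in $x$, to a common complex neighborhood of $\Theta$. For each $\theta_0\in\Theta$ and $s<\infty$, there is a complex neighborhood $U$ of $\theta_0$ with*
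$$\mathrm E_{\theta_0}\Big[\sup_{\theta\in U}\Big|\frac{p_\theta}{p_{\theta_0}}\Big|^s+\sup_{\theta\in U\cap\Theta}\Big(\frac{p_{\theta_0}}{p_\theta}\Big)^s\Big]<\infty .$$

The assumption does not restrict the rank of the information or the shape of the equivalence classes. It holds for analytic submodels of an exponential family with interior natural parameters. In that case both ratios are at most $Ce^{\gamma\|t(x)\|}$, where $t$ is the sufficient statistic and $\gamma\to0$ as $U$ shrinks. This covers Gaussian factor models and multinomial models with positive analytic cell probabilities, such as latent class models and the treatment model of Han and McCloskey (2019). The same bound covers Gaussian and logistic regressions on a network with analytic activations, when the covariates are bounded and have a known distribution.

Finite mixtures of these families inherit the bound if the weights are bounded away from zero. This includes multivariate normal mixtures with unequal covariances. Weights may vanish in Poisson mixtures and in normal mixtures with a common covariance, since ratios of components then grow at most exponentially in $\|x\|$.

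Although $\mathcal P$ may span an infinite-dimensional space, finitely many moments describe its geometry.

**Proposition 2.1** (Finite embedding). *Under Assumption 1, there is a function $g$ with values in the unit ball of some $\mathbb R^J$ such that $m(P)=\int g\,dP$ satisfies*
$$\|p_1-p_2-p_3+p_4\|_1\asymp\|m(P_1)-m(P_2)-m(P_3)+m(P_4)\|\tag{2.1}$$
*for all $P_1,\dots,P_4\in\mathcal P$. In particular, $m$ is a bi-Lipschitz map of $(\mathcal P,d)$ onto a compact subanalytic set. On $\mathcal P$, the Hellinger distance is comparable to $d$.*

### 2.1 Splitting

For a closed set $\mathcal S\subset\mathcal P_0$, let $\rho(Q)=\min\{1,d(Q,\mathcal S)\}$, with $\rho=1$ if $\mathcal S$ is empty.

**Definition 1** (Splitting away from a set). The problem *splits away from $\mathcal S$ with exponent $\kappa\ge1$* if there are $c,C$ with the following property. Let $Q\in\mathcal P_0\setminus\mathcal S$ and $Q'\in\mathcal P_0$ satisfy $d(Q,Q')\le c\rho(Q)^\kappa$. Then every $P\in\mathcal P$ has a *translate* $P'\in\mathcal P$, which is null if $P$ is null, with
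$$\|(p'-q')-(p-q)\|_1\le C\,\frac{d(Q,Q')}{\rho(Q)}\,d(P,Q).\tag{2.2}$$

Every departure from $Q$ can thus be copied at $Q'$ with a small relative error. After $c$ is decreased and $C$ increased, translation is also available from $Q'$ to $Q$, because $\rho$ is 1-Lipschitz. Only nearby $P$ need to be checked, since $P'=P$ satisfies (2.2) when $d(P,Q)\ge c\rho(Q)$.

Call the null *quasiconvex* if any two sufficiently close $Q,Q'\in\mathcal P_0$ are joined by a path in $\mathcal P_0$ of length at most $Cd(Q,Q')$. This holds whenever $\mathcal P_0$ is bi-Lipschitz equivalent to a convex set.

**Theorem 2.2** (Generic splitting). *Under Assumption 1, the problem splits, with some finite exponent $\kappa$, away from a closed subanalytic set $\mathcal S$ that is nowhere dense in $\mathcal P_0$. If the null is quasiconvex, one can take $\kappa=1$.*

Such a set has lower dimension than the null. It need not be the smallest possible. From now on, $(\mathcal S,\kappa)$ is any pair satisfying Definition 1.

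**Corollary 2.3** (Tangent cones). *Under Assumption 1, fix $Q\in\mathcal P_0\setminus\mathcal S$. The sets $\{n^{1/2}(p/q-1)\}\cap L^2(Q)$, with $P$ ranging over $\mathcal P_0$ and over $\mathcal P$, converge in the Painlevé–Kuratowski sense to a finite-dimensional subspace $L$ and a closed cone $C_1$, respectively. Moreover, $C_1+L=C_1$ and*
$$\mathrm{LR}_n\rightsquigarrow\sup\{(\mathbb Ge)_+^2:\ e\in C_1\cap L^\perp,\ \|e\|=1\},$$
*where $\mathbb G$ is a $Q$-Brownian bridge and $\sup\emptyset=0$.*

Linearity of $L$ and invariance of $C_1$ are conditions (G1) and (G2) of Tuvaandorj (2026).

**Example: linear IV.** Let the reduced form be $\mathcal N(\Pi^\top z,\Sigma)$ given $z$, where $\Pi=[\gamma\ \ \pi]$ has rank at most one. The instruments are bounded, with a known distribution and nonsingular second moments. Restrict $(\Pi,\Sigma)$ to a closed ball $B$ centered at $(0,\Sigma_0)$ on which $\Sigma$ is positive definite, and test $\gamma=0$. Let $\mathcal S$ consist of the null points with $\pi=0$ or on the boundary of $B$.

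The map from $B$ to $L^1$ is bi-Lipschitz and twice continuously differentiable, so it suffices to verify (2.2) for the parameters. For null points $(\pi,\Sigma)$ and $(\pi',\Sigma')$, multiply the coefficient matrix of $P$ on the left by
$$I+(\pi'-\pi)\pi^\top/\|\pi\|^2$$
and add $\Sigma'-\Sigma$ to its covariance. This preserves the rank constraint and the null, and the relative error is at most $\|\pi'-\pi\|/\|\pi\|$. Hence $\kappa=1$. Away from the boundary of $B$, $n\rho^2\asymp n\|\pi\|^2$ has the order of the concentration parameter.

## 3 Accuracy of the bootstrap

### 3.1 Uniform bounds

Let $F_{n,Q}(t)=Q^n(\mathrm{LR}_n\le t)$ be the exact null distribution function, and let $c_n(Q)$ be its $(1-\alpha)$ quantile. Let $\tilde Q$ be a measurable maximizer of $L_n$ over $\mathcal P_0$. The bootstrap distribution function is $F_{n,\tilde Q}$, and the bootstrap critical value is $c_n^*=c_n(\tilde Q)$.

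**Theorem 3.1** (Stability of the exact distribution). *Under Assumption 1, for every $a>0$ and $\varepsilon\in(0,1)$ there are $c,C$ such that*
$$\sup_{t\ge a}|F_{n,Q'}(t)-F_{n,Q}(t)|\le C\Big(n^{-1/2}+\frac{d(Q,Q')}{\rho(Q)}\Big)^{1-\varepsilon}$$
*for all $n$, all $Q\in\mathcal P_0\setminus\mathcal S$ and all $Q'\in\mathcal P_0$ with $d(Q,Q')\le c\rho(Q)^\kappa$.*

The distribution of a general statistic can change completely when $Q$ moves by a large multiple of $n^{-1/2}$. For the LR statistic, the relevant distance does not shrink with $n$. Put
$$\mu_n(Q)=n^{1/2}\rho(Q)^\kappa .$$

**Theorem 3.2** (Bootstrap error). *Under Assumption 1, for every $a>0$ and $\alpha,\varepsilon\in(0,1)$ there is $C$ such that, for all $n$ and all $Q\in\mathcal P_0\setminus\mathcal S$,*
$$\mathrm E_Q\sup_{t\ge a}|F_{n,\tilde Q}(t)-F_{n,Q}(t)|\le C\mu_n(Q)^{-1+\varepsilon},\tag{3.1}$$
$$\big|Q^n(\mathrm{LR}_n>\max\{c_n^*,a\})-\min\{\alpha,\,Q^n(\mathrm{LR}_n>a)\}\big|\le C\mu_n(Q)^{-1+\varepsilon}.\tag{3.2}$$

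Both errors vanish along every sequence of null distributions with $\mu_n\to\infty$, including sequences that converge to singular or boundary points of the null. The floor $a$ may be as small as desired. It is present because the statistic can have an atom at zero, and because Assumption 1 allows alternatives so thin that $\mathrm{LR}_n$ tends to zero.

### 3.2 The test without a floor

**Assumption 2** (Visible alternative). *The set $\mathcal K\subset\mathcal P_0\setminus\mathcal S$ has the following property for some $c>0$. For every $Q\in\mathcal K$ and $0<r\le c\rho(Q)^\kappa$, there is $P\in\mathcal P$ with $d(P,Q)\le r$ and $d(P,\mathcal P_0)\ge cr$.*

**Theorem 3.3** (Level of the ordinary test). *Let Assumption 1 hold, and let $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$.*

*(a) If $\mathcal K$ satisfies Assumption 2, there is $C$ such that, for all $n$ and $Q\in\mathcal K$,*
$$|Q^n(\mathrm{LR}_n>c_n^*)-\alpha|\le C\mu_n(Q)^{-1+\varepsilon}.$$

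*(b) If $Q\in\mathcal P_0\setminus\mathcal S$ lies in the closure of $\mathcal P\setminus\mathcal P_0$, then $\{Q\}$ satisfies Assumption 2. The level error at $Q$ is therefore $O(n^{-1/2+\varepsilon})$.*

The power $1/2$ cannot be increased under these assumptions. For the simple null $1/2$ in a one-sided Bernoulli problem, discreteness alone causes errors of order $n^{-1/2}$ along a subsequence.

**Example (continued).** Replacing $\gamma=0$ by a small multiple of $\pi/\|\pi\|$ verifies Assumption 2 for $\mathcal K=\mathcal P_0\setminus\mathcal S$. Away from the boundary of $B$, the level error is at most $C(n^{1/2}\|\pi\|)^{-1+\varepsilon}$.

### 3.3 Comparison with the limit distribution

**Proposition 3.4** (Slow limits). *Fix an integer $l\ge1$ and $\alpha\in(0,1/2)$. Let the observations be normal with covariance $I_3$ and mean $(\eta,\beta^{2l},\eta\beta^{2l+1})$, where $\eta\in[1,2]$ and $|\beta|\le1$. Test $\beta=0$. At every null point with $1<\eta<2$, the test based on the limit distribution of $\mathrm{LR}_n$ has level at least $\alpha+cn^{-1/(4l)}$ for large $n$. The bootstrap test has level $\alpha+O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

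The limit distribution replaces the rescaled model by its tangent cone, which may be approached very slowly. The bootstrap replaces it by the rescaled model at $\tilde Q$, and (2.2) shows that this is a close copy.

## 4 The number of mixture components

Let $f(\cdot;\zeta)$ be the $\mathcal N(\zeta,1)$ or Poisson$(\zeta)$ density. The parameter $\zeta$ ranges over a nondegenerate compact interval $I$, contained in $(0,\infty)$ in the Poisson case. Let $\mathcal P_0$ and $\mathcal P$ consist of the mixtures $\int f(\cdot;\zeta)\,dG(\zeta)$ in which $G$ has at most $k$ and at most $K$ atoms, where $K>k\ge1$. The weights and the distances between atoms have no lower bound.

**Theorem 4.1** (Mixtures). *Let $\mathcal S$ consist of the null mixtures with fewer than $k$ atoms or with an atom at an end point of $I$. The problem splits away from $\mathcal S$ with exponent one, and Assumption 2 holds for $\mathcal K=\mathcal P_0\setminus\mathcal S$. Hence, for $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$,*
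$$|Q^n(\mathrm{LR}_n>c_n^*)-\alpha|\le C\{n^{1/2}\rho(Q)\}^{-1+\varepsilon}$$
*for all $n$ and all $Q\in\mathcal P_0\setminus\mathcal S$. If $k=2$ and the atoms $\zeta_1,\zeta_2$, with weights $w$ and $1-w$, stay away from the end points, then $\rho(Q)\asymp w(1-w)(\zeta_1-\zeta_2)^2$.*

By Proposition 2.1, $n^{1/2}\rho(Q_n)\to\infty$ says that the Hellinger distance from $Q_n$ to $\mathcal S$ is large compared with $n^{-1/2}$. Null components may therefore merge or lose their weight at any rate that leaves the mixture statistically distinguishable from $\mathcal S$.

## 5 Failure near the exceptional set, and a repair

The set $\mathcal S$ cannot in general be empty. With two or more instruments, the bootstrap in the IV example is inconsistent at $\pi=0$ (Tuvaandorj, 2026).

Nor can $\kappa$ always be one. Take $\mathcal N(\theta,I_2)$ with the null $\{(t,0),(t,t^2):0\le t\le1\}$, and let the full model add the square $[0,1]\times[-1,0]$. At $\theta=(n^{-1/4},0)$, the rescaled null converges to two parallel lines at unit distance, and $\mathrm{LR}_n\rightsquigarrow\min(Z,0)^2$ with $Z$ standard normal. With probability tending to $\Pr(Z>1/2)$, the fit lies on the parabola, where the limit is $\min(Z+1,0)^2$. A nowhere dense subanalytic subset of this null is finite, so (3.1) forces $\kappa\ge2$.

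Validity on the whole null is restored by maximizing over a confidence set, as in Berger and Boos (1994) and Dufour (2006). Our bounds show that this is not conservative away from $\mathcal S$. The procedure does not require knowledge of $\mathcal S$.

**Corollary 5.1** (Local maximization). *Under Assumption 1, let $R_n\to\infty$ and*
$$\bar c_n=\sup\{c_n(Q'):Q'\in\mathcal P_0,\ d(Q',\tilde Q)<R_nn^{-1/2}\}.$$
*Then $\limsup_n\sup_{Q\in\mathcal P_0}Q^n(\mathrm{LR}_n>\bar c_n)\le\alpha$. If $\alpha<1/2$ and $\mathcal K$ satisfies Assumption 2, the rejection probability tends to $\alpha$ along every sequence $Q_n\in\mathcal K$ with $\mu_n(Q_n)/R_n\to\infty$.*

## 6 Conclusion

In an analytic model, the geometry that makes the bootstrap LR test work is present outside a lower-dimensional part of the null, and the distance to that part bounds the error at every sample size. The constants in the bounds are not explicit. The results do not cover noncompact parameter sets, nonanalytic terms such as thresholds, normal mixtures with both unequal variances and vanishing weights, fixed regressors or dependent data.

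## A Proofs

We use the following properties of bounded subanalytic sets (van den Dries and Miller, 1996).

- Bounded sets defined from them by first-order formulas are subanalytic, and subanalytic families of nonempty sets have subanalytic selections.
- Dimension does not increase under subanalytic maps or under closure.
- The number of connected components is bounded in a subanalytic family.
- Each point of the closure is the limit of a continuous path in the set (curve selection).
- If $f_1,f_2$ are continuous and subanalytic on a compact set, and $f_1=0$ implies $f_2=0$, then $|f_1|\ge c|f_2|^\kappa$ for some $\kappa\ge1$ (Łojasiewicz's inequality).

### A.1 The quotient

For $\vartheta=(\theta_1,\dots,\theta_4)$, write $\Delta p(\vartheta,x)=(p_{\theta_1}-p_{\theta_2}-p_{\theta_3}+p_{\theta_4})(x)$ and $\Delta m=\int g\,\Delta p\,d\nu$. The first lemma is a version of Cartan's classical division with bounds. For a polydisc $D$, let $D/l$ be the concentric polydisc with radii divided by $l$.

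**Lemma A.1** (Division). *There is $g$, with values in the unit ball of some $\mathbb R^J$, with the following property. For each $\vartheta^0\in\Theta^4$ and $s\ge1$, there are a polydisc $D$ centered at $\vartheta^0$, functions $h_i\in L^s(P_{\theta_i^0})$, and a $\mathbb C^J$-valued function $u(\vartheta,x)$, holomorphic on $D$ and measurable in $x$, such that for almost every $x$,*
$$\Delta p(\cdot,x)=u(\cdot,x)^\top\Delta m\ \text{ on }D,\qquad\sup_D\|u(\cdot,x)\|\le\sum_{i=1}^4h_i(x)p_{\theta_i^0}(x).$$

*Proof.* **Step 1: The ideal.** Let $\mathcal I$ be the ideal of holomorphic germs at $\vartheta^0$ generated by the integrals $\int\gamma\,\Delta p\,d\nu$, with $\gamma$ bounded and real. The ring of germs is Noetherian, so finitely many of these integrals generate $\mathcal I$. Let $A$ be any vector of such integrals that generates it.

Choose a polydisc $D_0$ on which the envelopes of Assumption 1 have $s$ moments. Let $\mathcal B(D_0)$ be the Hilbert space of square-integrable holomorphic functions on it, and let $E\subset\mathcal B(D_0)$ consist of those with germ in $\mathcal I$.

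By Krull's intersection theorem, $\mathcal I=\bigcap_l(\mathcal I+\mathfrak m^l)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathcal I$ is therefore described by countably many linear equations, each involving finitely many Taylor coefficients. Hence $E$ is closed. Each equation holds for $\int\gamma\,\Delta p\,d\nu$ for every bounded $\gamma$, and so it holds for $\Delta p(\cdot,x)$ for almost every $x$. Thus $\Delta p(\cdot,x)\in E$ almost everywhere.

**Step 2: Bounded division.** Let $E_l$ consist of the $f\in E$ that equal $u^\top A$ on $D_0/l$ for some $u\in\mathcal B(D_0/l)^{\dim A}$ of norm at most $l$. These sets cover $E$. They are convex and symmetric, and they are closed by weak compactness. By Baire's theorem, some $E_l$ contains a ball around zero.

Every $f\in E$ therefore has a representation on this $D_0/l$. The representation of least norm is a bounded linear function of $f$. Apply this operator to $\Delta p(\cdot,x)$ and restrict to $D=D_0/(2l)$. The result is measurable in $x$ and satisfies $\sup_D\|u(\cdot,x)\|\le C\sup_{D_0}|\Delta p(\cdot,x)|$.

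**Step 3: One list of moments.** Integrating the representation against $\gamma$ shows that $A$ also generates the corresponding ideal at every point of $D\cap\Theta^4$. Cover $\Theta^4$ by finitely many such polydiscs, collect their functions $\gamma$ in a vector $g$, and rescale it. Then $\Delta m$ generates the ideal at every point of $\Theta^4$. Steps 1 and 2 now apply with $A=\Delta m$ and any $s$. ∎

**Lemma A.2** (Local series). *Let $s\ge1$ and $\beta=1/(5d_\theta)$. There are $r_0,C$ such that the following holds with $\lambda_l=Ce^{-l^\beta}$. For every $Q\in\mathcal P$ there are functions $H\ge1$ and $\phi_1,\phi_2,\dots$ with $\mathrm E_QH^s\le C$ and $|\phi_l|\le H$. Outside a fixed $\nu$-null set, all $P_1,\dots,P_4\in\mathcal P$ within distance $r_0$ of $Q$ satisfy $H^{-1}\le p_1/q\le H$ and*
$$\frac{p_1-p_2-p_3+p_4}{q}=\sum_lb_l\phi_l,\qquad|b_l|\le\lambda_l\|p_1-p_2-p_3+p_4\|_1,\tag{A.1}$$
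*for some real numbers $b_l$.*

*Proof.* Fix $Q_0\in\mathcal P$ and let $\mathcal F$ be its compact preimage in $\Theta$. Use the exponent $2s+1$ throughout. Cover $\mathcal F^4$ by finitely many sets $D/2$ from Lemma A.1, and cover $\mathcal F$ by finitely many neighborhoods from Assumption 1. By compactness, there is $r>0$ such that these covers include all parameters whose distributions lie within $2r$ of $Q_0$.

On each $D$, expand $u$ in a Taylor series, in coordinates that make $D$ the unit polydisc. By Cauchy's inequalities the coefficients are bounded by $hq_0$, for some $h\in L^{2s+1}(Q_0)$. Enlarge $h$ so that $h^{-1}\le p/q_0\le h$ whenever $d(P,Q_0)\le2r$. A monomial of degree $j$ is at most $2^{-j}$ on $D/2$, and $\|\Delta m\|\le\|\Delta p\|_1$.

Take real parts and list the terms from all the polydiscs in order of degree. For a given quadruple, use one polydisc and give the other terms coefficient zero. The $l$th term has degree at least $cl^{1/(4d_\theta)}-1$, which gives the bound on $b_l$. For $Q$ within $r$ of $Q_0$, divide by $q$ and put $H=h^2$. Then $\mathrm E_QH^s\le\mathrm E_{Q_0}h^{2s+1}$. A finite cover of $\mathcal P$ makes the constants uniform. ∎

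*Proof of Proposition 2.1.* The bound $\|\Delta m\|\le\|\Delta p\|_1$ is immediate. The reverse bound follows by integrating Lemma A.1 and covering $\Theta^4$ finitely. Taking $P_3=P_4$ gives the bi-Lipschitz property, and $m(\mathcal P)$ is subanalytic because $\theta\mapsto m(P_\theta)$ is analytic. Finally, $d(P,Q)\le2\|\sqrt p-\sqrt q\|\le2\|p/q-1\|_{L^2(Q)}$. By (A.1), the last norm is at most $Cd(P,Q)$ when $d(P,Q)\le r_0$. For larger distances the comparison is trivial. ∎

### A.2 Generic splitting

We use the existence of Lipschitz stratifications, a notion due to Mostowski (1985), in the following form (Parusiński, 1994, Section 1).

*Let $M_0\subset M\subset\mathbb R^J$ be compact subanalytic sets. There are closed subanalytic sets $M=X^J\supset\dots\supset X^0\supset X^{-1}=\emptyset$ and a constant $C$ with these properties. Each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional manifold, whose components are called strata, and $M_0$ is a union of strata. If $E$ is compact and $X^{j-1}\subset E\subset X^j$, then every vector field on $E$ that is tangent to the strata, bounded by $B_1$ and $B_2$-Lipschitz extends to a $C(B_1+B_2)$-Lipschitz field on $M$ tangent to the strata.*

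*Proof of Theorem 2.2.* By Proposition 2.1, it suffices to prove the Euclidean form of (2.2) for $M=m(\mathcal P)$ and $M_0=m(\mathcal P_0)$. For $x\in M$, let $\Pi_x$ be the orthogonal projection onto the tangent space of the stratum through $x$.

**Step 1: The exceptional set.** For each stratum $Y\subset M_0$, of dimension $j$ say, choose a subanalytic map sending each point of $X^{j-1}$ to a nearest point of $\overline Y$. Let $S_Y$ be the closure of its image. This set has dimension less than $j$, so it is nowhere dense in $\overline Y$, and hence in $M_0$. It contains $\overline Y\setminus Y$, and
$$\operatorname{dist}(y,S_Y)\le2\operatorname{dist}(y,X^{j-1}),\qquad y\in Y.$$
Let $S$ be the finite union of the sets $S_Y$, and put $\varrho(y)=\min\{1,\operatorname{dist}(y,S)\}$. Near any point of $M_0\setminus S$, the set $M_0$ coincides with a single stratum. With $\mathcal S=m^{-1}(S)$, we have $\rho\asymp\varrho\circ m$.

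**Step 2: Tangent spaces.** Let $y\in Y\setminus S$, and let $v$ be a unit vector tangent to $Y$ at $y$. Extend to $M$ the field that equals $v$ at $y$ and zero on $X^{j-1}$. The extension is $C/\varrho(y)$-Lipschitz and tangent to the strata. Hence
$$\|(I-\Pi_x)v\|\le C\|x-y\|/\varrho(y),\qquad x\in M.\tag{A.2}$$
This is a quantitative form of the condition of Verdier (1976).

**Step 3: Short null paths.** For $y\in M_0$, let $r(y)$ be the supremum of the $r\in[0,1]$ for which the nearest-point map onto $M_0$ is single-valued and 2-Lipschitz on the open ball $B(y,r)$. This function is subanalytic and 1-Lipschitz. It is positive off $S$, where $M_0$ is locally a smooth manifold. Łojasiewicz's inequality gives $r\ge c\varrho^\kappa$.

Projecting the segment from $y$ to $y'$ shows that any $y'\in M_0$ with $\|y'-y\|<c\varrho(y)^\kappa$ is joined to $y$ by a path in $M_0$ of length $\ell\le C\|y'-y\|$. If the null is quasiconvex, this holds with $\kappa=1$ by definition. Decrease $c$ so that $\ell\le\varrho(y)/2$. The path $y(t)$, parametrized by arc length, then stays in one stratum and has $\varrho(y(t))\ge\varrho(y)/2$.

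**Step 4: Translation.** Given $x\in M$, solve $\dot x(t)=\Pi_{x(t)}\dot y(t)$ on the stratum of $x$, starting at $x$. The speed is at most one. If the solution leaves its stratum, it therefore has a limit in a stratum of lower dimension, where we restart it. This happens at most $J$ times, so the solution is defined on $[0,\ell]$. If $x\in M_0$, it stays in $M_0$, which is a closed union of strata.

By (A.2), $w(t)=x(t)-y(t)$ satisfies $\|\dot w\|\le C\|w\|/\varrho(y)$ almost everywhere. Gronwall's inequality gives
$$\|w(\ell)-w(0)\|\le(e^{C\ell/\varrho(y)}-1)\|w(0)\|\le C\|x-y\|\,\|y'-y\|/\varrho(y).$$
The point $x(\ell)$ is the required translate. ∎

### A.3 Gaussian approximation

Fix $\delta\in(0,1/20)$, put $s=2/\delta$, and apply Lemma A.2 with exponent $3s$. Lemmas A.3–A.5 hold uniformly over the whole null, including $\mathcal S$.

**Lemma A.3** (Localization). *For all $n$, $Q\in\mathcal P_0$ and $R>0$, the $Q^n$-probability that some $P\in\mathcal P$ has both $L_n(P)\ge L_n(Q)$ and $n^{1/2}d(P,Q)>R$ is at most $CR^{-s}$.*

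*Proof.* Since $d\le2$, we may assume that $R\le2n^{1/2}$. Put
$$V_n=\sum_l\lambda_l|\mathbb G_n\phi_l|+\sum_{l,l'}\lambda_l\lambda_{l'}|\mathbb G_n(\phi_l\phi_{l'})|+|\mathbb G_nH^3|.$$
The Marcinkiewicz–Zygmund inequality gives $\mathrm EV_n^s\le C$. If $r=d(P,Q)\le r_0$, then $f=p/q-1$ has mean zero under $Q$, and
$$|f|\le CrH,\qquad\mathrm E_Qf^2\ge r^2,\qquad|\mathbb G_nf|\le rV_n,\qquad|\mathbb G_nf^2|\le r^2V_n.\tag{A.3}$$
Use $\log(1+f)\le f-f^2/2+f^3/3$. On the event $V_n\le R/8$, which implies $V_n\le n^{1/2}/4$,
$$L_n(P)-L_n(Q)\le n^{1/2}rV_n-\tfrac38nr^2+Cnr^3.$$
Decrease $r_0$, once and for all, so that $Cr_0\le1/8$. The right side is then negative for $Rn^{-1/2}<r\le r_0$. The complementary event has probability at most $CR^{-s}$.

For $r>r_0$, cover $\mathcal P$ by finitely many balls of radius $\gamma\le r_0/2$ with centers $P_i\in\mathcal P$. By Lemma A.2, the densities in the $i$th ball are at most $\bar p_i=p_i(1+C\gamma H_i)$, where $H_i$ is the envelope at $P_i$. If this ball contains a point farther than $r_0$ from $Q$, then $d(P_i,Q)\ge r_0/2$ and
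$$\int(\bar p_iq)^{1/2}\,d\nu\le1-r_0^2/32+C\gamma^{1/2}\le1-r_0^2/64$$
for small $\gamma$. Markov's inequality, applied to $\prod_j(\bar p_i/q)^{1/2}(X_j)$, bounds the total contribution of these balls by $Ce^{-cn}\le CR^{-s}$. ∎

Let $W$ be an isonormal Gaussian process on $L^2(\nu)$, and put $\xi_{P,Q}=(p-q)/\sqrt q$. With $\mathcal P_1=\mathcal P$, define
$$N^i_{n,Q}=\{n^{1/2}\xi_{P,Q}:P\in\mathcal P_i,\ d(P,Q)\le r_0\},\qquad i=0,1,$$
$$\Psi(N)=\sup_{v\in N}\{2W(v)-\|v\|^2\},\qquad T_{n,Q}=\Psi(N^1_{n,Q})-\Psi(N^0_{n,Q}).$$
Suprema of $W$ are taken over countable dense subsets.

Write $\mathbb G\phi=W((\phi-\mathrm E_Q\phi)\sqrt q)$ and $V=\sum_l\lambda_l|\mathbb G\phi_l|$, so that $\mathrm EV^s\le C$. By the Cauchy–Schwarz inequality, $d(P,P')\le\|\xi_{P,Q}-\xi_{P',Q}\|$. Hence (A.1) gives a version of $W$ on the compact set $N^1_{n,Q}$ with
$$|W(v)-W(v')|\le V\|v-v'\|.\tag{A.4}$$
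Both sets contain zero, so all maximizers satisfy $\|v\|\le2V$.

The next proof uses the coupling of Zaitsev (1987), as stated by Berthet and Mason (2006, inequality (1.1)). *For each $h>0$, a sum of independent centered vectors in $\mathbb R^N$, each bounded in norm by $B$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds $h$ with probability at most $CN^2\exp\{-ch/(N^2B)\}$. The constants are universal.*

**Lemma A.4** (Coupling). *For all $n$ and $Q\in\mathcal P_0$, there is a coupling with*
$$\Pr(|\mathrm{LR}_n-T_{n,Q}|>Cn^{-1/2+3\delta})\le Cn^{-1/2}.$$

*Proof.* We may assume that $n$ is large. Put $R=n^\delta$. By Lemma A.3 and Markov's inequality, outside an event of probability $Cn^{-1}$ we have $V_n\le R$, $2V\le R$ and $\max_iH(X_i)\le R$, and all four suprema can be restricted to $d(P,Q)\le Rn^{-1/2}$. For such $P$, $|f(X_i)|\le1/2$, and (A.3) gives
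$$\big|2\{L_n(P)-L_n(Q)\}-2n^{1/2}\mathbb G_nf+n\mathrm E_Qf^2\big|\le CR^3n^{-1/2}.$$
Also $\mathbb Gf=W(\xi_{P,Q})$, $\mathrm E_Qf^2=\|\xi_{P,Q}\|^2$ and
$$n^{1/2}|\mathbb G_nf-\mathbb Gf|\le RD_n,\qquad D_n=\sum_l\lambda_l|\mathbb G_n\phi_l-\mathbb G\phi_l|.$$

It remains to bound $D_n$. Let $N=\lceil(2\log n)^{1/\beta}\rceil$, so that $\sum_{l>N}\lambda_l\le C/n$, and let $\bar\phi_l=\phi_l1\{H\le R\}$. Couple $(\mathbb G_n\bar\phi_l)_{l\le N}$ with $(\mathbb G\bar\phi_l)_{l\le N}$, using $B=2R(N/n)^{1/2}$ and $h=R^2n^{-1/2}$. The failure probability is at most $C/n$. The gluing lemma extends this to a coupling of the sample and $W$.

Since $\|\phi_l-\bar\phi_l\|_{L^2(Q)}\le C/n$, the truncation errors and the terms with $l>N$ contribute to $D_n$ a quantity with expectation at most $C/n$. By Markov's inequality, $D_n\le CR^2n^{-1/2}$ with probability at least $1-Cn^{-1/2}$. ∎

Anti-concentration for differences of Gaussian maxima is studied by Belloni, Fang and Shen (2024). Here the index sets are nested and the variances are not bounded below, so we give a direct argument based on (A.4).

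**Lemma A.5** (Anti-concentration). *For each $a>0$ there is $C$ such that $\Pr(t<T_{n,Q}<t+h)\le Ch^{1-2\delta}$ for all $t\ge a$, $h>0$, $n$ and $Q\in\mathcal P_0$.*

*Proof.* We may assume that $h\le1$. First replace the two sets by finite nested subsets containing zero. The suprema $\Psi_0,\Psi_1$ are then convex, piecewise affine functions of a standard normal vector $Z$. Almost surely $\nabla\Psi_i=2v_i$, where $v_i$ is the maximizer. With $T=\Psi_1-\Psi_0$, (A.4) and $\|v_i\|\le2V$ give
$$|\langle Z,\nabla\Psi_i\rangle|\le4V^2,\qquad T\le6V\|v_1-v_0\|=3V\|\nabla T\|.\tag{A.5}$$

The distributional Laplacian of $\Psi_i$ is a nonnegative measure $\sigma_i$. If $\varphi$ is the density of $Z$ and $\chi$ is bounded and Lipschitz, integration by parts gives
$$\mathrm E\langle\nabla\chi,\nabla\Psi_i\rangle=\mathrm E[\chi\langle Z,\nabla\Psi_i\rangle]-\int\chi\varphi\,d\sigma_i.$$
Taking $\chi=1$ shows that $\int\varphi\,d\sigma_i\le4\mathrm EV^2$. Taking $\chi=\min\{(T-t)_+,h\}$ then gives
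$$\mathrm E[1\{t<T<t+h\}\|\nabla T\|^2]=\mathrm E\langle\nabla\chi,\nabla\Psi_1-\nabla\Psi_0\rangle\le16h\,\mathrm EV^2.$$
By (A.5), $\|\nabla T\|\ge ah^\delta/3$ when $T>a$ and $V\le h^{-\delta}$. Since $\Pr(V>h^{-\delta})\le Ch^2$, the bound follows for finite sets. Let these increase to dense subsets and apply Fatou's lemma. ∎

**Lemma A.6** (Change of null distribution). *Let $Q,Q'$ be as in Definition 1, with translation available in both directions, and put $\tau=d(Q,Q')/\rho(Q)$. Then, with the same $W$ in both statistics,*
$$\Pr(|T_{n,Q}-T_{n,Q'}|>C\tau^{1-2\delta})\le C(\tau+n^{-1/2}).$$

*Proof.* We may assume that $\tau$ is positive and small. Note that $d(Q,Q')\le\tau$. Let $P\in\mathcal P_i$ have $r=d(P,Q)\le r_0/4$, and let $P'$ be its translate. Then $d(P',Q')\le2r$, and all four distributions lie within $r_0$ of $Q$. Write
$$\xi_{P',Q'}-\xi_{P,Q}=\frac{(p'-q')-(p-q)}q\,\frac q{\sqrt{q'}}+\frac{p-q}q\Big(\frac q{\sqrt{q'}}-\sqrt q\Big).$$

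By (2.2) and (A.1), the first term is a series in $\psi_l=\phi_lq/\sqrt{q'}$ with coefficients at most $C\lambda_lr\tau$. The second is a series in $\psi_l'=\phi_l\sqrt q\,(\sqrt{q/q'}-1)$ with coefficients at most $\lambda_lr$. Since $q/q'\le H$ and $|q'/q-1|\le C\tau H$, we have $\|\psi_l\|\le C$ and $\|\psi_l'\|\le C\tau$. Thus $v=n^{1/2}\xi_{P,Q}$ and $v'=n^{1/2}\xi_{P',Q'}\in N^i_{n,Q'}$ satisfy
$$\|v'-v\|\le C\tau\|v\|,\qquad|W(v')-W(v)|\le C\tau V'\|v\|.$$
Here $V'=\sum_l\lambda_l(|W(\psi_l)|+|W(\psi_l')|/\tau)$ does not depend on $P$, and $\mathrm E(V')^s\le C$.

Apply this to a countable dense set of $P$. On the event $2V<n^{1/2}r_0/4$, the maximizers over $N^i_{n,Q}$ have $r<r_0/4$ and $\|v\|\le2V$, so
$$\Psi(N^i_{n,Q'})\ge\Psi(N^i_{n,Q})-C\tau(VV'+V^2).$$
This event, together with $V,V'\le\tau^{-\delta}$, fails with probability at most $C(\tau+n^{-1/2})$. Interchanging $Q$ and $Q'$ gives the reverse inequalities. ∎

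### A.4 Bootstrap bounds

*Proof of Theorem 3.1.* Let $F^{\mathrm G}_{n,Q}$ be the distribution function of $T_{n,Q}$. By Lemma A.5, it is continuous on $(0,\infty)$. The same lemma shows that if $\Pr(|U-T_{n,Q}|>h)\le h'$ with $h<a/4$, then the distribution function of $U$ is within $h'+Ch^{1-2\delta}$ of $F^{\mathrm G}_{n,Q}$ on $[a,\infty)$. For larger $h$ this bound is trivial. Lemmas A.4 and A.6 therefore give
$$\sup_{t\ge a}|F_{n,Q}-F^{\mathrm G}_{n,Q}|\le Cn^{-(1-8\delta)/2},\qquad\sup_{t\ge a}|F^{\mathrm G}_{n,Q'}-F^{\mathrm G}_{n,Q}|\le C(\tau^{1-4\delta}+n^{-1/2}).\tag{A.6}$$
Apply the first bound at $Q$ and at $Q'$, and take $8\delta\le\varepsilon$. ∎

*Proof of Theorem 3.2.* Take $9\delta\le\varepsilon$ and write $\mu=\mu_n(Q)\le n^{1/2}$. We may assume that $\mu$ is large. By Lemma A.3, the event
$$\mathcal E=\{d(\tilde Q,Q)\le\mu^\delta n^{-1/2}\}$$
has probability at least $1-C\mu^{-2}$. On it, $d(\tilde Q,Q)\le\mu^{\delta-1}\rho(Q)^\kappa$, so (A.6) applies with $\tau\le\mu^{\delta-1}$. On $[a,\infty)$, both $F_{n,\tilde Q}$ and $F_{n,Q}$ are then within $\eta=C\mu^{-1+9\delta}$ of $F=F^{\mathrm G}_{n,Q}$. This proves (3.1).

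Suppose that $\mathcal E$ occurs and $\mathrm{LR}_n>a$. If $\mathrm{LR}_n>c_n^*$, then $F(\mathrm{LR}_n)>1-\alpha-2\eta$. Conversely, if $F(\mathrm{LR}_n)>1-\alpha+\eta$, then continuity gives $t\in(a,\mathrm{LR}_n)$ with $F(t)\ge1-\alpha+\eta$, and so $c_n^*\le t<\mathrm{LR}_n$.

For $u<1$, the set $\{t>a:F(t)>u\}$ is a half-line $(t_u,\infty)$ with $F(t_u)=\max\{F(a),u\}$. Hence
$$\big|Q^n(\mathrm{LR}_n>a,\ F(\mathrm{LR}_n)>u)-\min\{1-F(a),1-u\}\big|\le\eta.\tag{A.7}$$
Taking $u=1-\alpha-2\eta$ and $u=1-\alpha+\eta$ proves (3.2). ∎

### A.5 Limits and removal of the floor

**Lemma A.7** (Limits along sequences). *If $\mu_{n_j}(Q_j)\to\infty$, then along a subsequence the sets $N^i_j=N^i_{n_j,Q_j}$ converge in the Painlevé–Kuratowski sense to sets $N^i$, and bounded sequences $v_j\in N_j^1$ are relatively compact. The set $L=N^0$ is a finite-dimensional subspace, $N^1+L=N^1$, and $\mathrm{LR}_{n_j}\rightsquigarrow\Psi(N^1\cap L^\perp)$ under $Q_j$.*

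*Proof.* **Step 1: Compactness.** Pass to a subsequence on which $Q_j\to Q$ and the sets converge. The latter is possible because $L^2(\nu)$ is separable. Use the series (A.1) at $Q$. A bounded sequence $v_j\in N^1_j$ eventually has the form $\sum_lb_{lj}\phi_lq/\sqrt{q_j}$ with $|b_{lj}|\le\lambda_l\|v_j\|$. As in Lemma A.6, $\phi_lq/\sqrt{q_j}\to\phi_l\sqrt q$ in norm, uniformly in $l$. This gives relative compactness.

**Step 2: Invariance.** Let $v\in N^i$ and $u\in N^0$ be limits of points that correspond to $P_j$ and $Q_j'$. Then $d(Q_j,Q_j')=O(n_j^{-1/2})=o(\rho(Q_j)^\kappa)$, so $P_j$ can be translated from $Q_j'$ to $Q_j$. By (2.2) and (A.1), the points that correspond to the translates converge to $v-u$. Thus $N^0$ is a closed additive group and $N^1+N^0=N^1$.

**Step 3: Linearity.** Let $Av=\int gv\sqrt q\,d\nu$. By (2.1) and (A.1), $\|Av\|\asymp\|v\|$ on $N^0$. The image $AN^0$ is a closed subgroup of $\mathbb R^J$ and is the limit of the sets $n_j^{1/2}(M_0-m(Q_j))$.

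If $AN^0$ were not a subspace, some linear functional would map it onto $\mathbb Z$. Intersections of $M_0$ with closed balls would then have arbitrarily many connected components, which is impossible in a subanalytic family. So $AN^0$ is a subspace. The inverse of $A$ on it is continuous and additive, and hence linear. Therefore $N^0$ is a finite-dimensional subspace.

**Step 4: The statistic.** Fix $R\ge1$ and $\gamma\in(0,1)$. Take a finite $\gamma$-net of the compact set $\{v\in N^i:\|v\|\le R\}$, and approximate its points by points of $N_j^i$. By Step 1, these approximations eventually form a $3\gamma$-net of $\{v\in N_j^i:\|v\|\le R\}$. By (A.4), outside an event of probability $CR^{-s}$, the maximum over them is within $CR\gamma$ of $\Psi(N_j^i)$.

Maxima over convergent finite sets converge in probability. Letting $\gamma\to0$ and then $R\to\infty$ shows that $\Psi(N^i_j)\to\Psi(N^i)$ in probability. Finally, $N^1=L\oplus(N^1\cap L^\perp)$, so $\Psi(N^1)-\Psi(L)=\Psi(N^1\cap L^\perp)$. Lemma A.4 completes the proof. ∎

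*Proof of Corollary 2.3.* Apply Lemma A.7 with $Q_j=Q$, and identify $L^2(Q)$ with $L^2(\nu)$ through multiplication by $\sqrt q$. It remains to show that the limit sets do not depend on the subsequence and are cones.

Suppose that $n_j^{1/2}\xi_{P_{\theta_j},Q}\to v$. We may assume that $\theta_j\to\theta^*$ and $n_j^{1/2}(m(P_{\theta_j})-m(Q))\to w^*$. Then $(\theta^*,w^*,0)$ lies in the closure of
$$\{(\theta,w,r):\theta\in\Theta,\ \|w-w^*\|\le1,\ 0<r\le1,\ m(P_\theta)-m(Q)=rw\}.$$
By curve selection, it is the limit of a path in this set, along which $r$ takes every small positive value.

Let $\theta_Q$ be a parameter of $Q$, and apply Lemma A.1 at $(\theta^*,\theta_Q,\theta_Q,\theta_Q)$ with $s=2$. It shows that $\xi_{P_\theta,Q}/r=u^\top w/\sqrt q$ is an $L^2$-continuous function of $(\theta,w)$. Hence $v$ is a limit of points $\xi_{P,Q}/r$ as $r\downarrow0$ through all real values. This gives both claims. The argument for $\Theta_0$ is the same. ∎

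*Proof of Theorem 3.3.* (a) Fix $\alpha'\in(\alpha,1/2)$. We claim that, for some $a>0$,
$$Q^n(\mathrm{LR}_n>a)>\alpha'\quad\text{whenever }Q\in\mathcal K\text{ and }\mu_n(Q)\ge1/a.\tag{A.8}$$
Otherwise there are $n_j$ and $Q_j\in\mathcal K$ with $\mu_{n_j}(Q_j)\ge j$ and $Q_j^{n_j}(\mathrm{LR}_{n_j}>1/j)\le\alpha'$. By the portmanteau theorem, the limit in Lemma A.7 is then positive with probability at most $\alpha'$.

On the other hand, apply Assumption 2 with $r=tn_j^{-1/2}$, where $t>0$. In the limit it gives a point of $N^1$ with norm at most $Ct$ and distance at least $ct$ from $L$. Its projection $v$ on $L^\perp$ is nonzero and belongs to $N^1$. The limit is at least $2W(v)-\|v\|^2$, which is positive with probability tending to $1/2$ as $t\downarrow0$. This contradiction proves (A.8).

For large $\mu_n(Q)$, (A.8) gives $F_{n,\tilde Q}(a)<1-\alpha$ on the event $\mathcal E$, and hence $c_n^*\ge a$. The result now follows from (3.2).

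(b) By curve selection, there is a continuous path $P_t\in\mathcal P\setminus\mathcal P_0$ with $P_t\to Q$ as $t\downarrow0$. Let $Q_t$ be a null distribution nearest to $P_t$. For $t\le t_0$, say, translation between $Q_t$ and $Q$ has relative error at most $1/10$ in both directions. For every small $r$, some $t\le t_0$ has $d(P_t,\mathcal P_0)=r/2$.

Let $P$ be the translate of $P_t$ from $Q_t$ to $Q$, so that $d(P,Q)\le11r/20$. Suppose that a null $Q'$ had $d(P,Q')<r/4$. Then $d(Q',Q)\le r$, and the translate of $Q'$ from $Q$ to $Q_t$ would be a null distribution within $r/10+r/4+r/20<r/2$ of $P_t$. This is impossible, so $d(P,\mathcal P_0)\ge r/4$. ∎

*Proof of Corollary 5.1.* By Lemma A.3, $d(\tilde Q,Q)<R_nn^{-1/2}$ with probability tending to one, uniformly in $Q$. On this event $\bar c_n\ge c_n(Q)$, which proves the first claim.

On the same event, every $Q'$ in the supremum lies within $2R_nn^{-1/2}$ of $Q$. Suppose that $\mu_n(Q_n)/R_n\to\infty$, and take $a$ from (A.8). By (A.6), all the functions $F_{n,Q'}$ are within some $\eta_n\to0$ of $F=F^{\mathrm G}_{n,Q_n}$ on $[a,\infty)$. As in the proof of Theorem 3.2, the test rejects when $\mathrm{LR}_n>a$ and $F(\mathrm{LR}_n)>1-\alpha+\eta_n$. By (A.7) and (A.8), the probability of this event tends to $\alpha$. ∎

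### A.6 The examples

*Proof of Proposition 3.4.* Shifting $\eta$ by $h$, with $\beta$ fixed, changes a departure from the null by $(0,0,h\beta^{2l+1})$, while the departure has norm at least $\beta^{2l}$. As in the IV example, the problem therefore splits with exponent one away from the two end points of the null. Theorem 3.3(b) gives the bootstrap claim.

The tangent cone of the full model is $\mathbb R\times[0,\infty)\times\{0\}$. The asymptotic critical value is thus $z^2$, where $z>0$ is the upper $\alpha$ quantile of the standard normal distribution.

Let $\bar X$ be the sample mean, $Z_i=n^{1/2}\bar X_i$ for $i=2,3$, and $h_n=n^{-1/(4l)}$. Outside an exponentially unlikely event, $\bar X_1\in[1,2]$. If also $Z_2\ge z/2$, evaluate the likelihood at $\eta=\bar X_1$ and $n^{1/2}\beta^{2l}=\min\{Z_2,2z\}$, giving $\beta$ the sign of $Z_3$. Then $n^{1/2}\eta|\beta|^{2l+1}\asymp h_n$, so
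$$\mathrm{LR}_n\ge\min\{Z_2,2z\}^2+ch_n|Z_3|-Ch_n^2.$$
For large $n$, the test therefore rejects when $Z_2>z+Ch_n^2$. It also rejects when $z-ch_n<Z_2\le z$ and $|Z_3|\ge1$. These disjoint events have total probability at least $\alpha+ch_n$. ∎

For Theorem 4.1, rescale $I$ to $[0,1]$ and write $e_j(G)=\int\zeta^j\,dG$. Put $u(G)=(e_1,\dots,e_{2k-1})$ and $\mathbf e(G)=(e_1,\dots,e_{4K-1})$. Let $\mathcal M$ be the convex body of the vectors $u(G)$, over all distributions on $[0,1]$. We use three classical facts (Dette and Studden, 1997, Chapters 1 and 2).

**(C1)** Each $u\in\mathcal M$ belongs to exactly one distribution $G_u$ with at most $k$ atoms. The point $u$ is interior if and only if $G_u$ has $k$ atoms in $(0,1)$.

**(C2)** Given the earlier moments, $e_j$ ranges over an interval $[e_j^-,e_j^+]$. The *canonical moment* is $y_j=(e_j-e_j^-)/(e_j^+-e_j^-)$, and $e_j^+-e_j^-=\prod_{i<j}y_i(1-y_i)$. Finitely supported distributions correspond one-to-one to finite sequences whose last entry is $0$ or $1$ and whose other entries lie in $(0,1)$. A sequence of length $j$ gives $\lceil j/2\rceil$ atoms if it ends in $0$, and $\lfloor j/2\rfloor+1$ atoms if it ends in $1$.

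**(C3)** There is a polynomial map $\Gamma$ with $\mathbf e=\Gamma(y)$ for $y\in[0,1]^{4K-1}$, and its value does not depend on entries that follow a $0$ or a $1$. For interior $u$, the monic polynomial $\chi_u$ whose roots are the atoms of $G_u$ has coefficients that are polynomials in $y_1,\dots,y_{2k-1}$.

*Proof of Theorem 4.1.* Assumption 1 holds with $\Theta$ the product of a simplex and $I^K$, because both ratios in it are at most $Ce^{C|x|}$.

**Step 1: Reduction to moments.** The comparison in this step is of the kind used by Wu and Yang (2020). The measure $\sigma=G_1-G_2-G_3+G_4$ has total mass zero and at most $4K$ atoms. Interpolate $f(x;\cdot)$ at these atoms. By Newton's formula, the coefficients of the interpolating polynomial are at most $C\max_{j<4K}\sup_\zeta|\partial_\zeta^jf(x;\zeta)|$, which is integrable in $x$. Hence
$$\Big\|\int f(\cdot;\zeta)\,d\sigma\Big\|_1\le C\|\mathbf e(\sigma)\|.$$
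For the difference of two null distributions, which has at most $2k$ atoms, the same bound holds with $u$ in place of $\mathbf e$.

Conversely, Hermite polynomials or falling factorials provide unbiased estimators of the moments with bounded variances. Differences of moments are therefore at most a constant times the Hellinger distance, and hence at most $Cd$ by Proposition 2.1. It is thus enough to prove (2.2) for the vectors $\mathbf e$. By (C1), $\mathcal S$ is closed and $\rho(Q)\asymp\varrho(u):=\operatorname{dist}(u,\partial\mathcal M)$.

**Step 2: Variation of the canonical moments.** For $j<2k$, the functions $e_j-e_j^-$, $e_j^+-e_j$ and $e_j^+-e_j^-$ are positive and concave on the interior of $\mathcal M$. The logarithm of such a function has gradient at most $1/\varrho(u)$ in norm. Hence
$$\|\nabla\log y_j(u)\|+\|\nabla\log(1-y_j(u))\|\le4/\varrho(u),\qquad j<2k.\tag{A.9}$$

**Step 3: Curvature of the null.** Let $\gamma(u)=\mathbf e(G_u)$. Divide $\zeta^j=\chi_u^2A+B$, with $\deg B\le2k-1$. Since $\chi_{u'}$ vanishes on the support of $G_{u'}$,
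$$\gamma_j(u')-\gamma_j(u)=\int B\,d(G_{u'}-G_u)+\int(\chi_u-\chi_{u'})^2A\,dG_{u'}.$$
The last term is of second order, so the partial derivatives of $\gamma_j$ are coefficients of $B$. By (C3), these are polynomials in $y_1,\dots,y_{2k-1}$. Thus $\gamma$ is Lipschitz on $\mathcal M$, and (A.9) gives $\|D^2\gamma(u)\|\le C/\varrho(u)$.

**Step 4: Departures from the null.** By (C3), the polynomial map $\Gamma(y)-\Gamma(y_1,\dots,y_{2k-1},0,\dots,0)$ vanishes when $y_{2k}=0$, and also when $y_j\in\{0,1\}$ for some $j<2k$. It is therefore divisible by the product of the corresponding linear factors. So, whenever $u(G)$ is interior,
$$\mathbf e(G)=\gamma(u(G))+\omega\,\Xi(y),\qquad\omega=y_{2k}\prod_{j<2k}y_j(1-y_j)=e_{2k}(G)-\gamma_{2k}(u(G)),\tag{A.10}$$
where $\Xi$ is a polynomial map. The last equality follows from (C2).

**Step 5: Translation.** Let $Q,Q'$ have moment vectors $u$ and $u+h$, with $\|h\|\le\varrho/4$ and $\varrho=\varrho(u)$. Let $P$ have mixing distribution $G$, and put $w=u(G)$ and $r=\|\mathbf e(G)-\gamma(u)\|$. If $r>\varrho/4$, take $P'=P$.

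Otherwise $w$ and $w+h$ lie within $\varrho/2$ of $u$. Let $G'$ have $u(G')=w+h$ and the same canonical moments as $G$ from index $2k$ onward. By (C2), it has as many atoms as $G$. By (A.10),
$$\mathbf e(G')-\gamma(u+h)-\mathbf e(G)+\gamma(u)=\big[\gamma(w+h)-\gamma(u+h)-\gamma(w)+\gamma(u)\big]+\big[\omega'\Xi(y')-\omega\Xi(y)\big].$$
The first bracket is at most $Cr\|h\|/\varrho$ in norm, by Step 3. For the second, $\omega\le Cr$ because $\gamma$ is Lipschitz, and (A.9) gives $|\omega'-\omega|\le C\omega\|h\|/\varrho$ and $\|y'-y\|\le C\|h\|/\varrho$. So it obeys the same bound. This is (2.2) with $\kappa=1$.

**Step 6: Visibility.** The range $e_{2k}^+-e_{2k}^-$ is a nonnegative concave function on $\mathcal M$ that is positive in the interior, so it is at least $c\varrho(u)$. For $0<\omega<c\varrho(u)$, we can therefore choose $G$ with $u(G)=u$, this value of $\omega$, and $y_{2k+1}=0$. It has $k+1\le K$ atoms.

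By (A.10), its mixture lies within $C\omega$ of $Q$. The Lipschitz function $e_{2k}-\gamma_{2k}(e_1,\dots,e_{2k-1})$ vanishes on the null and equals $\omega$ at $G$, so the mixture lies at distance at least $c\omega$ from $\mathcal P_0$. This is Assumption 2, and Theorem 3.3(a) gives the level bound.

**Step 7: Two atoms.** Let $k=2$. Comparison with the point mass at the mean gives $\rho(Q)\le C\operatorname{Var}(G)$. Conversely, the function
$$\min_{b\in[0,1]}\min\Big\{\int\zeta(\zeta-b)^2\,dG,\ \int(1-\zeta)(\zeta-b)^2\,dG\Big\}$$
is Lipschitz in $u(G)$ and vanishes on $\mathcal S$. It is at least $c\operatorname{Var}(G)$ when the atoms stay away from the end points. Finally, $\operatorname{Var}(G)=w(1-w)(\zeta_1-\zeta_2)^2$. ∎
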